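# Pilot-Limited Over-the-Air Aggregation for Large Clusters of Blind Devices: The Exact One-Round Antenna Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air clustered federated learning with blind transmitters, a server with $K$ antennas recovers the average updates of $H$ clusters from one superposed transmission. The scheme of Bagci et al. spends one pilot per cluster and has mean-square error of order $1/K$. We determine the best exponent for every fixed pilot budget. We consider one round without feedback, i.i.d. Rayleigh block fading, and worst-case bounded updates. There is one block of $L$ symbols per complex model coordinate, and $P$ of these symbols are pilots. Let $K\to\infty$ with $H$, $L$, $P$ and the model dimension fixed. The least error over all randomized nonlinear codes is $K^{-\gamma+o(1)}$, provided the clusters have at least $K^a$ devices for some $a>\gamma$. Here $\gamma=1$ if $L^2-P^2\ge 2H$. Otherwise $\gamma=(1-\chi)/(2-\chi)<1/2$, where $\chi$ is the linear interpolation of $2^{-x}$ between integers, evaluated at $x=(L^2-P^2)/(2H-L^2+P^2)$. Hence, with one data symbol per block, dropping one of the $H$ pilots more than halves the exponent. If the block format is free, $\lceil\sqrt{2H}\rceil$ symbols per block are necessary and sufficient for exponent one.

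**Index Terms**—Clustered federated learning, over-the-air computation, blind transmitters, pilot overhead, minimax lower bounds.

## I. INTRODUCTION

Clustered federated learning trains one model for each group of similar devices. In every round, the parameter server (PS) needs the average update of each group. Over-the-air (OTA) computation obtains these averages from simultaneous transmissions, for example through transmit precoding [3]. Blind devices have no channel state information (CSI) and cannot compensate for fading. For a single average, Amiri et al. [2] showed that knowing the sum of the channels at a $K$-antenna PS is enough for a mean-square error (MSE) of order $1/K$.

Bagci et al. [1] extend this approach to $H$ clusters of energy-harvesting (EH) devices. Each cluster shares one pilot, and their cluster-wise weighted combining (CWC) correlates the received data with that pilot. They identify a trade-off between accuracy and signaling overhead and study two points on it: one pilot per device and one pilot per cluster. This leaves open whether fewer pilots would suffice, and what accuracy remains possible if they do not.

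Several studies address neighboring questions. Energy-based schemes compute sums without instantaneous CSI, using at least one channel symbol per sum [4], [5]. The occupancy scheme of [6] encodes values in random activations and has a lower bound within its design class. Minimax bounds over a Gaussian multiple-access channel without fading appear in [7]. In support recovery and activity detection, the covariance of $L$ received symbols is known to provide $L^2$ real measurements [8], [9]. To our knowledge, the optimal error has not been determined when the required averages outnumber these measurements.

In this paper, we determine its exponent in $K$. If $Q$ averages must pass through $R<Q$ covariance dimensions, counting degrees of freedom suggests the exponent $R/Q$. The true exponent is always smaller, and it is discontinuous at $Q=R$.

Our contributions concern one round, fixed system dimensions, and the large clusters specified in Theorem 1:

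- We prove a lower bound for all codes, allowing shared randomness, joint coding across blocks, and unlimited transmit energy.
- We construct a code with the matching exponent. It uses only private randomness and bounded energy.
- We show that the $H$ pilots of [1] are necessary for exponent one in that paper's block format, while a different format shortens the block from $H+1$ to $\lceil\sqrt{2H}\rceil$ symbols.

The construction builds on hybrid digital-analog superposition [10] and on resolving a wrapped analog signal with side information [11]. The converse uses Halász's level sets of a characteristic function [12], and it discards exceptional coefficients by averaging, in the spirit of Nguyen and Vu [13]. The new ingredients are a chained allocation of partial counts and a covering estimate showing that this allocation is optimal.

Section II gives the model, and Section III states the results. Section IV constructs the code. Section V evaluates the exponent, and Section VI concludes. The appendices prove the lower bound.

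*Notations:* We write $[i]=\{1,\dots,i\}$ and $e(x)=\exp(2\pi\mathrm{i}x)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The number of Euclidean unit balls needed to cover a set $W$ is $\mathcal N(W)$. Constants may depend on all fixed parameters. Throughout, $\lambda=\log K$.

## II. SYSTEM MODEL AND PRELIMINARIES

### A. EH Devices and Cluster Averages

There are $H$ clusters of $n$ devices. Each device independently has enough energy to participate with a fixed probability $p_e>0$. Except with probability $He^{-p_en/8}$, the active sets satisfy

$$p_en/2\le|\mathcal S_h|\le n,\qquad h\in[H].$$

We fix any such sets. As in [1], the PS knows them.

Active device $m$ holds a bounded update, normalized as $x_m\in[0,1]^{2N}$. The PS wants

$$\bar x_h=\frac1{|\mathcal S_h|}\sum_{m\in\mathcal S_h}x_m,\qquad h\in[H].$$

We call the $Q=2NH$ entries of these vectors the *targets*.

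### B. OTA Transmission with Limited Pilots

A round has $N$ fading blocks of $L$ symbols. Device $m$ sends $\mathbf s_m=(\mathbf s_m^1,\dots,\mathbf s_m^N)$, where $\mathbf s_m^i\in\mathbb C^L$. In block $i$, antenna $k$ receives

$$\mathbf y_k^i=\sum_m h_{m,k}^i\mathbf s_m^i+\mathbf z_k^i .$$

The gains are i.i.d. $\mathcal{CN}(0,1)$ and are not given to any node. The noise entries are i.i.d. $\mathcal{CN}(0,\sigma_z^2)$ with $\sigma_z^2>0$. There is no feedback within the round.

A *code* consists of encoders and a decoder, which may share a random seed and may depend on $K$ and the active sets. The signal $\mathbf s_m$ is any function of $m$, $x_m$ and the seed that meets a fixed positive energy budget. The first $P<L$ symbols of each block are *pilots*, meaning that they do not depend on $x_m$. Define

$$\mathrm{MSE}^*(K)=\inf_{\text{codes}}\ \sup_{(x_m)}\ \mathbb E\sum_{h=1}^H\|\hat x_h-\bar x_h\|^2 .$$

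The partial-CSI schemes of [1] have the format $P=H$, $L=H+1$.

### C. Covariance Dimensions

Given the transmitted signals, the antennas observe $K$ independent samples from $\mathcal{CN}(0,\Sigma)$, where

$$\Sigma=\sigma_z^2I+\sum_mG(\mathbf s_m),\qquad G(\mathbf s)=\operatorname{blockdiag}\big(\mathbf s^i(\mathbf s^i)^{\mathsf H}\big)_{i\in[N]}. \tag{1}$$

Let $\mathbb V$ be the real space of block-diagonal Hermitian matrices whose $P\times P$ pilot corners vanish. For a fixed seed, the updates can move $\Sigma$ only along $\mathbb V$, which has dimension

$$R=N(L^2-P^2).$$

## III. THE ANTENNA EXPONENT OF CLUSTER-LEVEL AGGREGATION

If $Q\le R$, set $\gamma=1$. If $Q>R$, put $u=Q-R$ and write $R/u=\ell+\beta$, with $\ell\ge0$ an integer and $0\le\beta<1$. Then set

$$\chi=2^{-\ell}\Big(1-\frac\beta2\Big),\qquad \gamma=\frac{1-\chi}{2-\chi}<\frac12 . \tag{2}$$

The value of $\gamma$ does not depend on $N$.

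**Theorem 1.** *Fix $N,H,L,P,p_e,\sigma_z^2$ and the energy budget. Suppose $n\ge K^a$ for a fixed $a>\gamma$. Then $\mathrm{MSE}^*(K)=K^{-\gamma+o(1)}$ as $K\to\infty$. More precisely:*

*(a) For every $\epsilon>0$ and all sufficiently large $K$, every code has worst-case MSE at least $K^{-\gamma-\epsilon}$, even without an energy constraint.*

*(b) Some code has worst-case MSE $O(K^{-\gamma}\log^6K)$. Its encoders use only private randomness and do not know the active sets.*

*Proof:* See Appendix A for (a) and Section IV for (b). ∎

When $Q>R$, the size condition holds as soon as $n\ge\sqrt K$.

**Corollary 1 (One Data Symbol per Block).** *Under the conditions of Theorem 1, let $L=P+1$. Then $\gamma=1$ if and only if $P\ge H$. For $P=H-1$,*

$$\gamma=\frac{2^{2H-1}-1}{2^{2H}-1}<\frac12 .$$

*If $2P+1\le H$, then $\gamma=(2P+1)/(4H-2P-1)$.*

*Proof:* Here $R=N(2P+1)$. For $P=H-1$, we have $\ell=2H-1$ and $\beta=0$. For $R\le u$, (2) gives $\chi=1-R/(2u)$ and $\gamma=R/(2Q-R)$. ∎

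**Remark 1 (Interpretation of the Jump).** Our code lets two targets share a dimension by sending one as an integer count, which the PS decodes and subtracts. A count over $r$ devices needs about $r$ distinguishable levels, yet it estimates a mean only to within $r^{-1/2}$. Since $K$ antennas resolve about $\sqrt K$ levels, this mechanism stops at MSE $K^{-1/2}$. Theorem 1(a) shows that no other mechanism avoids the loss.

**Corollary 2 (Shortest Block).** *Under the conditions of Theorem 1, the smallest $L$ for which some $P$ gives $\gamma=1$ is $\lceil\sqrt{2H}\rceil$.*

*Proof:* The condition is $L^2-P^2\ge2H$, and $P=0$ is allowed. ∎

**Remark 2 (A Square-Root Saving at Finite $K$).** Suppose $H=J^2$, and label the clusters by pairs $(i,j)\in[J]^2$. Devices in cluster $(i,j)$ send $1$ in pilot slot $i$ and their complex update symbol in data slot $j$. Only this cluster occupies both slots. The sample correlation of the two slots, divided by the number of its active devices, is therefore unbiased for its average. With $n_0$ active devices per cluster and unit-modulus symbols, the Gaussian fourth-moment formula gives variance $(\sqrt H+\sigma_z^2/n_0)^2/K$. For CWC with exact cluster CSI, it gives $(H+\sigma_z^2/n_0)/K$. Thus $2\sqrt H$ symbols match the interference term of CWC for every $K$ and $n_0$.

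**Remark 3 (Scope).** Rescaling shows that $\gamma$ is unchanged if the updates of each cluster lie in a known cube of any fixed positive side. The theorem concerns simultaneous recovery in one round, so it does not prevent serving clusters in turn at the cost of latency. It also does not cover one pilot per device, since $P$ is fixed.

## IV. A CHAINED CODE THAT ATTAINS THE EXPONENT

We now prove Theorem 1(b). Put $f=1/\gamma$ and $T=K^{\gamma/2}$, so that $K^{-1/2}=T^{-f}$. For a target $q=(h,i)$, let $\theta_q=n^{-1}\sum_{m\in\mathcal S_h}x_{m,i}$.

We estimate every $\theta_q$ to within $O(\lambda^3/T)$, except with probability $e^{-\Omega(\lambda^2)}$. Multiplying by $n/|\mathcal S_h|\le2/p_e$ and clipping to $[0,1]$ then gives the stated MSE.

### A. Random Tallies

Let $\Phi(g)$ be the orthogonal projection of $G(g)$ onto $\mathbb V$. Rank-one matrices span the Hermitian matrices, so we can choose $R$ *basis signatures* $g$ whose images $\Phi(g)$ form a basis of $\mathbb V$.

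A *tally* has a target $q=(h,i)$, a rate $r$, a weight $c\le1/r$, and a signature $g\in\mathbb C^{NL}$ independent of $K$. Each active device of cluster $h$ joins it with probability $r/n$. A device joins at most one tally and is silent if it joins none. Having joined, it sends $\sqrt c\,g$ with probability $x_{m,i}$. Otherwise it sends the same vector with the data entries set to zero. Its pilots are thus independent of its update.

We use at most two tallies per target. All rates are positive powers of $K$ and are at most $T^2=o(n)$. The joining probabilities and the energy budget are therefore feasible for large $K$.

The count $J$ of a tally is the number of devices that send the full vector. By Bernstein's inequality, with the required probability every tally has at most $2r$ members and

$$|J/r-\theta_q|\le\lambda/\sqrt r. \tag{3}$$

On this event, $\operatorname{Tr}\Sigma=O(1)$. The PS subtracts $\sigma_z^2I$ from the sample covariance and projects onto $\mathbb V$. Bernstein's inequality for products of Gaussians shows that, again with the required probability, the result is

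$$Y=\sum_{\text{tallies}}cJ\,\Phi(g)+O(\lambda T^{-f}). \tag{4}$$

If $Q\le R$, give each target one tally with rate $K$, weight $1/K$, and its own basis signature. Then (3) and (4) finish the proof. Assume from now on that $Q>R$.

### B. Allocation of the Dimensions

Split the targets into a set $\mathcal Q_0$ of size $b=\beta u$ and sets $\mathcal Q_1,\dots,\mathcal Q_{\ell+1}$ of size $u$. Give each of the $R$ targets outside $\mathcal Q_{\ell+1}$ its own basis signature $g_q$, and let $Y_q$ be the corresponding coordinate of $Y$. For $1\le j\le\ell$, fix a bijection $q\mapsto q^+$ from $\mathcal Q_j$ to $\mathcal Q_{j+1}$.

For $j\in[\ell+1]$, define

$$\nu_j=(f-1)\big(1-2^{1-j}(1-\beta/2)\big),\qquad r_j=T^{2\nu_j}.$$

These exponents increase strictly. Since $(f-1)(1-\chi)=1$, they satisfy

$$2\nu_1=\beta(f-1),\qquad 2\nu_{j+1}=f-1+\nu_j,\qquad \nu_{\ell+1}=1. \tag{5}$$

Put $\varepsilon=\lambda^{-2}T^{1-f}$. We use three kinds of tallies.

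1. Each $q\notin\mathcal Q_{\ell+1}$ has a *fine* tally with rate $T^2$, weight $\varepsilon/T^2$ and signature $g_q$. It adds $\varepsilon(\theta_q+O(\lambda/T))$ to $Y_q$.
2. For $q\in\mathcal Q_j$ with $1\le j\le\ell$, the target $q^+$ has a *coarse* tally with rate $r_{j+1}$, weight $1/r_{j+1}$ and signature $g_q$.
3. If $b>0$, each $q\in\mathcal Q_1$ has a coarse tally with rate $r_1$, weight $t_q/r_1$ and signature $g'_q$, chosen next.

Let $\pi_q\in\mathbb R^b$ consist of the $\mathcal Q_0$-coordinates of $\Phi(g'_q)$. Choose the $g'_q$ so that any $b$ of the $\pi_q$ are independent. This is possible because each relevant determinant is a nonzero real polynomial in the signatures.

For a small constant $c_0>0$, there are $t_q\in[0,1]$ such that

$$\Big\|\sum_{q\in\mathcal Q_1}t_qj_q\pi_q\Big\|>\Delta:=\frac{c_0}{\lambda}\,r_1^{1-1/\beta}
\quad\text{for all }j\in\mathbb Z^u,\ 0<\|j\|_\infty\le2r_1. \tag{6}$$

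To see this, draw the $t_q$ independently and uniformly. For a given $j$, choose a subset $I$ of its support of size $\min(b,|\operatorname{supp}j|)$. Conditioning on the other $t_q$ bounds the failure probability by $\prod_{q\in I}C\Delta/|j_q|$. The sum over $j$ is at most

$$\sum_{i=1}^{b-1}(C'\Delta\lambda)^i+(C'\Delta\lambda)^b\,r_1^{u-b}\le\sum_{i=1}^b(C'c_0)^i<1 .$$

### C. Successive Decoding

Write $J_q$ for the count of the coarse tally of $q$. If $b>0$, the $\mathcal Q_0$-coordinates of $Y$ equal

$$r_1^{-1}\sum_{q\in\mathcal Q_1}t_qJ_q\pi_q+O(\varepsilon).$$

By (5) and (6), different count vectors in $[0,2r_1]^u$ give points more than $\Delta/r_1=c_0\lambda\varepsilon$ apart. The PS therefore recovers these counts exactly and subtracts their contributions from all of $Y$. For $q\in\mathcal Q_0$, it then has $Y_q/\varepsilon=\theta_q+O(\lambda^3/T)$.

By (3), each $q\in\mathcal Q_1$ now has a preliminary estimate with error at most $\lambda T^{-\nu_1}$. If $b=0$, then $\nu_1=0$ and the estimate $0$ has this property.

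Suppose that $q\in\mathcal Q_j$, with $1\le j\le\ell$, has a preliminary estimate $\theta'_q$ with error at most $\lambda T^{-\nu_j}$. Then

$$Y_q-\varepsilon\theta'_q=\frac{J_{q^+}}{r_{j+1}}+O(\varepsilon\lambda T^{-\nu_j})+O(\lambda T^{-f}).$$

Since $1/r_{j+1}=T^{1-f-\nu_j}$ and $\nu_j<1$, both error terms are $o(1/r_{j+1})$. Rounding recovers $J_{q^+}$. Subtracting its contribution from $Y_q$ gives $\theta_q$ to within $O(\lambda^3/T)$. By (3), $J_{q^+}/r_{j+1}$ is the preliminary estimate needed for $q^+$.

The induction ends at $\mathcal Q_{\ell+1}$, whose preliminary estimates have error at most $\lambda/T$ because $\nu_{\ell+1}=1$. ∎

## V. NUMERICAL RESULTS

The table evaluates (2) with one data symbol per block, for the two cluster counts used in the personalization experiments of [1]. The last row is the prediction from counting degrees of freedom.

| Pilots $P$ | 0 | 1 | 2 | 3 | 4 | 5 |
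|---|---|---|---|---|---|---|
| $\gamma$ for $H=3$ | 1/11 | 1/3 | 31/63 | 1 | 1 | 1 |
| $\gamma$ for $H=5$ | 1/19 | 3/17 | 1/3 | 19/43 | 511/1023 | 1 |
| $\min(1,R/Q)$ for $H=5$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 1 |

For five clusters, the fifth pilot adds more to the exponent than the first four together. These are asymptotic values. They do not predict the error in the small systems simulated in [1].

## VI. CONCLUSIONS

We determined the antenna exponent of one-round blind aggregation for large clusters and every fixed block format. With one data symbol per block, one pilot per cluster is exactly what exponent one requires. With a free format, the required block length is $\lceil\sqrt{2H}\rceil$. Below these thresholds the exponent is less than one half, and a chain of partial counts attains it. The exponent for smaller clusters, and bounds uniform in the model dimension, remain open.

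## APPENDIX A: PROOF OF THEOREM 1(a)

Suppose the claim fails along a sequence of $K$. Choose $\gamma'$ with $\gamma<\gamma'<\min(a,\gamma+\epsilon)$. In both appendices, set

$$T=K^{\gamma'/2},\qquad f=1/\gamma',\qquad F=\lambda\sqrt K=T^{f+o(1)},$$

$$M=Q\lceil\lambda T^2\rceil=o(n),\qquad d=NL .$$

Along the sequence there are codes with MSE $o(T^{-2})$. We will show that $f\ge1/\gamma$, a contradiction. Write $X\lesssim X'$ for $X\le T^{o(1)}X'$.

Give each $m\in[M]$ a label $q(m)\in[Q]$, using every label $M/Q$ times. Draw $\theta$ uniformly from $\Theta=[1/4,3/4]^Q\cap T^{-1}\mathbb Z^Q$. Given $\theta$, draw independent bits $b_m$ with means $\theta_{q(m)}$.

**Lemma 1.** *There are $a_1,\dots,a_M\in\mathbb R^R$ with $\sum_m\|a_m\|\le d$ such that $\theta$ can be recovered, with probability bounded away from zero, from*

$$Y=\sum_mb_ma_m+\zeta/F,\qquad \zeta\text{ standard Gaussian in }\mathbb R^R. \tag{7}$$

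*Proof:* **Step 1: Binary updates.** Split each active set into $M/H$ equal groups of the largest possible size, and give leftover devices the zero update. Index the groups by $m\in[M]$ so that $q(m)$ is a target of the group's cluster. Every device in group $m$ holds $b_m$ in that target's coordinate and zero elsewhere.

Each target is a known multiple, at least $1/(4N)$, of the average of its bits. Given $\theta$, this average has variance $o(T^{-2})$. Rescaling and rounding the decoder's output therefore recovers $\theta$ with probability $1-o(1)$. Fix a seed for which this remains true. By (1),

$$\Sigma=\Sigma_z+\sum_mB_m(b_m),$$

where $\Sigma_z\succ0$ is fixed, $B_m(0),B_m(1)\succeq0$, and $B_m(1)-B_m(0)\in\mathbb V$.

**Step 2: Revealing the dominant groups.** Let $\kappa=1/(64d)$ and $\bar B_m=B_m(0)+B_m(1)$. For a set $\mathcal I$ of revealed bits, initially empty, define

$$\bar\Sigma=\Sigma_z+\sum_{m\in\mathcal I}B_m(b_m)+\sum_{m\notin\mathcal I}\bar B_m .$$

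While some hidden $m$ has $\operatorname{Tr}(\bar\Sigma^{-1}\bar B_m)>\kappa$, reveal the first such bit.

The matrix $\bar\Sigma$ only decreases. Hence the potential $\operatorname{Tr}\big(\bar\Sigma^{-1}\sum_{m\in\mathcal I}B_m(b_m)\big)\in[0,d]$ never decreases, and each step raises it by at least $\kappa/4$ in conditional expectation. The expected number of steps is at most $4d/\kappa$. With probability at least $1-\kappa$, the transcript is *short*, meaning that it has at most $4d/\kappa^2$ bits. There are $O(1)$ short transcripts.

Given $\theta$ and the final transcript, the hidden bits keep their product distribution. Put $a_m=0$ for revealed bits and

$$a_m=\bar\Sigma^{-1/2}\big(B_m(1)-B_m(0)\big)\bar\Sigma^{-1/2}$$

for hidden bits. These matrices lie in an $R$-dimensional Euclidean space. Since $\|a_m\|\le\operatorname{Tr}(\bar\Sigma^{-1}\bar B_m)$ for hidden $m$, we have $\|a_m\|\le\kappa$ and $\sum_m\|a_m\|\le d$.

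The whitened covariance is $\tilde\Sigma=\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}=\Sigma_0+\sum_mb_ma_m$, where the transcript determines $\Sigma_0$. Its conditional mean is at least $I/4$, and its total variance is at most $\kappa d/4$. By Chebyshev's inequality, $\tilde\Sigma\succeq I/8$ except with probability $16\kappa d=1/4$.

**Step 3: Simulating the antennas.** Given the transcript and $Y$, draw $K$ complex Gaussian samples with covariance $\bar\Sigma^{1/2}(\Sigma_0+Y)\bar\Sigma^{1/2}$, declaring failure if this matrix is not positive definite. Suppose $\tilde\Sigma\succeq I/8$ and $\|\zeta\|^2\le\lambda$. Then the relative entropy between the simulated and true samples is $O(K\|\zeta\|^2/F^2)=O(1/\lambda)$.

By Pinsker's inequality, with probability at least $3/4-\kappa-o(1)\ge1/2$, the transcript is short and the decoder succeeds on the simulated samples. One short transcript accounts for a constant part of this probability. Its probability given $\theta$ is at most one, so its vectors $a_m$ satisfy the lemma. ∎

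Let $A$ be the matrix with rows $a_m^{\mathsf T}$. For $\xi\in\mathbb R^R$, write

$$A\xi=z(\xi)+\rho(\xi),\qquad z(\xi)\in\mathbb Z^M,\quad\rho(\xi)\in[-1/2,1/2)^M .$$

Let $Z:\mathbb R^M\to\mathbb R^Q$ add up the entries with each label, so that $\|Zx\|\le\|x\|_1$. Define

$$w(\xi)=Z\rho(\xi),\qquad \Omega_s=\{\xi:\|\xi\|\le sF,\ \|\rho(\xi)\|\le s\}.$$

**Lemma 2.** *The vectors of Lemma 1 satisfy $\mathcal N(w(\Omega_\lambda))\gtrsim T^Q$.*

*Proof:* Let $\psi_{\theta'}(y)$ be the probability that the decoder outputs $\theta'$ on input $y$. Set it to zero for $\|y\|>d+1$, which changes the success probability by $o(1)$. The matrix $\mathbf P(\theta,\theta')=\mathbb E_\theta\psi_{\theta'}(Y)$ is nonnegative, has row sums at most one, and has trace at least a constant times $|\Theta|$. We approximate it by a matrix of low rank.

Fourier inversion gives $\mathbf P(\theta,\theta')=\int\varphi_\theta(\xi)\hat\psi_{\theta'}(\xi)\,d\xi$, where $|\hat\psi_{\theta'}|=O(1)$ and

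$$\varphi_\theta(\xi)=e^{-2\pi^2\|\xi\|^2/F^2}\prod_m\big(1-\theta_{q(m)}+\theta_{q(m)}e(\rho_m(\xi))\big).$$

For $\vartheta\in[1/4,3/4]$ and $|x|\le1/2$,

$$|1-\vartheta+\vartheta e(x)|^2=1-4\vartheta(1-\vartheta)\sin^2(\pi x)\le1-3x^2 .$$

The integral outside $\Omega_\lambda$ is therefore $O(F^Re^{-\lambda^2})$.

Partition $\Omega_\lambda$ into $\mathcal N(w(\Omega_\lambda))$ pieces, on each of which $w$ is within distance one of a center $w_0$. For complex $|\vartheta|\le2$, the function $x\mapsto(1-\vartheta+\vartheta e(x))e(-\vartheta x)$ has value one and derivative zero at the origin. Its modulus is thus at most $e^{Cx^2}$ on $[-1/2,1/2]$. On each piece, the entire function

$$\theta\mapsto\varphi_\theta(\xi)\,e(-\theta^{\mathsf T}w_0)$$

is consequently bounded by $e^{C'\lambda^2}$ on the polydisc of radius two. By Cauchy's estimates, its Taylor polynomial of degree $O(\lambda^2)$ in each variable approximates it to within $e^{-\lambda^2}$ on $[0,1]^Q$.

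Substituting these polynomials and integrating over $\Omega_\lambda$ gives a matrix $\mathbf P'$. Its entries differ from those of $\mathbf P$ by $O((\lambda F)^Re^{-\lambda^2})=o(1/|\Theta|)$. Its columns are combinations of the functions $e(\theta^{\mathsf T}w_0)$ times monomials, so

$$\operatorname{rank}\mathbf P'=O\big(\lambda^{2Q}\mathcal N(w(\Omega_\lambda))\big).$$

The absolute row sums of $\mathbf P'$ are at most two, and hence so are the moduli of its eigenvalues. Thus $\operatorname{Tr}\mathbf P\le2\operatorname{rank}\mathbf P'+1$. Since $|\Theta|$ has order $T^Q$, the lemma follows. ∎

**Lemma 3.** *If $\sum_m\|a_m\|\le d$ and $\mathcal N(w(\Omega_\lambda))\gtrsim T^Q$, then $f\ge1/\gamma$.*

*Proof:* See Appendix B. ∎

Lemmas 1–3 contradict $f=1/\gamma'<1/\gamma$, which proves Theorem 1(a).

## APPENDIX B: PROOF OF LEMMA 3

For every $\xi$,

$$\|w(\xi)\|\le\|\rho(\xi)\|_1\le\|A\xi\|_1\le d\|\xi\|. \tag{8}$$

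Hence $\mathcal N(w(\Omega_\lambda))\lesssim F^Q$, so $f\ge1$. This settles $Q\le R$. Assume now that $u=Q-R>0$. Fix $\delta>0$, on which constants may depend, and put $\eta=2\delta Q$.

**Step 1: Discarding exceptional rows.** Distance to the integers is subadditive, so $\Omega_s+\Omega_s\subset\Omega_{2s}$. By (8), $\Omega_\lambda$ contains a ball of radius $1/d$, while $\operatorname{vol}\Omega_{2^j\lambda}\lesssim F^R$ for fixed $j$. Some $s=2^j\lambda$ with $0\le j\le\lceil fR/\delta\rceil$ therefore has $\operatorname{vol}\Omega_{2s}\le T^\delta\operatorname{vol}\Omega_s$.

For $\xi\in\Omega_\lambda$, average the inequality $\rho_m(\xi)^2\le2\rho_m(\xi+\xi')^2+2\rho_m(\xi')^2$ over $\xi'\in\Omega_s$. This yields

$$\sum_m\sup_{\xi\in\Omega_\lambda}\rho_m(\xi)^2\le\frac4{\operatorname{vol}\Omega_s}\int_{\Omega_{2s}}\|\rho\|^2\le16s^2T^\delta .$$

The number of rows with $\sup_{\Omega_\lambda}|\rho_m|>T^{-\delta}$ is thus $\lesssim T^{3\delta}$. By Cauchy–Schwarz, their contribution to $w$ has norm $\lesssim T^{3\delta/2}$.

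Replace these rows by zero, while keeping the domain $\Omega=\Omega_\lambda$ unchanged. For all $\xi\in\Omega$, we now have

$$\|A\xi\|_1\le d\lambda F,\qquad\|\rho(\xi)\|\le\lambda,\qquad\|\rho(\xi)\|_\infty\le T^{-\delta}, \tag{9}$$

and

$$\mathcal N(w(\Omega))\gtrsim T^{Q-\eta}. \tag{10}$$

**Step 2: A sparse basis for the integer parts.** Let $U=\operatorname{span}z(\Omega)$. We first show that $\dim U$ is bounded. Suppose $z(\xi_1),\dots,z(\xi_t)$ are independent, with $t$ fixed. Consider the points $\sum_ij_i\xi_i$ with integers $0\le j_i\le T^\delta/(2t)$.

By (9), $A$ maps the difference of two such combinations to within $\ell_\infty$-distance $1/2$ of a nonzero integer vector. By (8), the points are $1/(2d)$-separated. They lie in a ball of radius $\lambda T^\delta F$, so $T^{\delta t}\lesssim(T^\delta F)^R$. Hence $t\le R(1+f/\delta)$.

Pass to a subsequence on which $t=\dim U$ is constant. Choose $y_t,y_{t-1},\dots,y_1\in U$ in this order, each with the smallest support among vectors outside the span of those already chosen. Put $r_i=|\operatorname{supp}y_i|$, with $r_i=1$ for $i>t$. Put $U_i=\operatorname{span}(y_{i+1},\dots,y_t)$, which is zero for $i\ge t$. Then:

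- **(P1)** All vectors of $U_i$ are supported on one set of at most $tr_{i+1}$ indices.
- **(P2)** For $i\in[t]$, every vector of $U$ with fewer than $r_i$ nonzero entries lies in $U_i$. Hence, after fewer than $r_i$ coordinates are removed, the remaining coordinate functionals have rank at least $i$ on $U$.

On a further subsequence, $r_i=T^{2\alpha_i+o(1)}$ with $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$. Let $\tau_k=\alpha_1+\dots+\alpha_k$.

Call $k$ a *breakpoint* if $k=0$ or $\alpha_k>\alpha_{k+1}$. In Steps 3 and 4, fix a breakpoint $k$. Put $\mu=\sqrt{r_{k+1}}$, and let $S$ be the set of indices on which $U_k$ vanishes. If $k\ge1$, then $|S^c|\le tr_{k+1}=o(r_k)$. By (P2), the restricted space $U'=U|_S$ has dimension $k$.

**Step 3: Counting separated frequencies.** Put $v(\xi)=(A\xi)|_S$ and $V=(\operatorname{im}A)|_S$. Choose a maximal family $\xi_1,\dots,\xi_J\in\Omega$ whose vectors $v(\xi_j)$ are pairwise more than $\mu$ apart in $\ell_1$. We claim that

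$$J\lesssim(F/T)^{\min(k,R)}\,(T/\mu)^R\,T^{-\tau_k}. \tag{11}$$

Let $\mathbb B_1,\mathbb B_2$ be the unit balls of $\ell_1(S)$ and $\ell_2(S)$, and let $\mathcal B=V\cap(\mu/2)\mathbb B_1$. We bound from both sides the volume of the symmetric convex body

$$\mathcal K=\{(v,z)\in V\times U':\ \|v\|_1\le d\lambda F+\mu,\ \ v-z\in\lambda\mathbb B_2+\mu\mathbb B_1\}.$$

Zero-dimensional volumes are taken to be one.

*Slices of $\mathcal K$.* Let $\mathcal K_0=U'\cap(\lambda\mathbb B_2+\mu\mathbb B_1)$. Choose $k$ of its points with maximal absolute determinant. By Cramer's rule, every point of $\mathcal K_0$ is a combination of them with coefficients in $[-1,1]$. Thus there are nonnegative vectors $p,p'$ with $\|p\|\le k\lambda$ and $\|p'\|_1\le k\mu$ such that $|z_m|\le p_m+p'_m$ throughout $\mathcal K_0$.

For $i\le k$, fewer than $r_i/2$ indices violate

$$p_m+p'_m\le\frac{2k\lambda}{\sqrt{r_i}}+\frac{4k\mu}{r_i},$$

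and the right side is $\lesssim T^{-\alpha_i}$. Also $|S^c|<r_i/2$. Using (P2) successively, choose $m_1,\dots,m_k\in S$ whose functionals are independent on $U'$ and satisfy $|z_{m_i}|\lesssim T^{-\alpha_i}$ on $\mathcal K_0$.

Use these functionals as coordinates on $U'$ and to define its volume. Every $z(\xi)|_S$ then has integer coordinates. Two points in a slice of $\mathcal K$ at fixed $v$ differ by an element of $2\mathcal K_0$, so each slice has volume $\lesssim T^{-\tau_k}$.

*Projection of $\mathcal K$.* Put $T'=\lambda\sqrt M+\mu=T^{1+o(1)}$. The projection of $\mathcal K$ onto $V$ lies in an $\ell_1$-ball of radius $\lesssim F$ in $V$, and $\dim V\le R$. It also lies within $\ell_1$-distance $T'$ of such a ball in the $k$-dimensional space $U'$. It is therefore covered by $\lesssim(F/T)^{\min(k,R)}$ balls of $\ell_1$-radius $2T'$. Each of them meets $V$ in volume at most $(8T'/\mu)^R\operatorname{vol}\mathcal B$. Hence

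$$\operatorname{vol}\mathcal K\lesssim(F/T)^{\min(k,R)}(T/\mu)^RT^{-\tau_k}\operatorname{vol}\mathcal B. \tag{12}$$

*Packing in $\mathcal K$.* Choose $k$ points $(v(\xi),z(\xi)|_S)$, with $\xi\in\Omega$, whose second components form a basis of $U'$. Let $D$ be the absolute determinant of this basis. Let $\Pi\subset k\mathcal K$ be the half-open parallelepiped spanned by the chosen points. Each of the $J$ sets

$$\big(v(\xi_j),z(\xi_j)|_S\big)+\mathcal B\times\{0\}+\Pi$$

lies in $(k+1)\mathcal K$ and has volume $D\operatorname{vol}\mathcal B$.

A given point belongs to at most $D$ of these sets. Indeed, its second component leaves $D$ possible integer values for $z(\xi_j)|_S$. Each value determines the element of $\Pi$. The first component then determines $j$, because the balls $v(\xi_j)+\mathcal B$ are disjoint. Thus $J\operatorname{vol}\mathcal B=O(\operatorname{vol}\mathcal K)$, and (12) gives (11).

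**Step 4: Covering the image near one frequency.** By maximality, every $\xi\in\Omega$ has $\|v(\xi)-v(\xi_j)\|_1\le\mu$ for some $j$. By (9), $z(\xi)-z(\xi_j)$ has at most $2\mu$ nonzero entries in $S$. It has at most $tr_{k+1}$ elsewhere. By (P2) it lies in $U_k$, which is trivially true when $k=0$. Consequently, $\rho(\xi)-\rho(\xi_j)$ belongs to

$$\mathcal C=\{x\in\operatorname{im}A+U_k:\ \|x\|\le2\lambda,\ \|x|_S\|_1\le\mu\}.$$

By (P1) and Cauchy–Schwarz, $\|Zx\|\lesssim\mu$ on $\mathcal C$. Similarly, for $i\in[u]$, we have $\|Zx\|\lesssim T^{\alpha_{k+i}}$ on $\mathcal C\cap U_{k+i-1}$. The subspace $U_{k+i-1}$ has codimension at most $R+i-1$ in $\operatorname{im}A+U_k$.

John's theorem gives a centered ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal C\subset\sqrt{R+t}\,\mathcal E$. By the min-max principle, the ordered semi-axes of $Z\mathcal E\subset\mathbb R^{R+u}$ satisfy $\sigma_1\lesssim\mu$ and $\sigma_{R+i}\lesssim T^{\alpha_{k+i}}$. Therefore

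$$\mathcal N(Z\mathcal C)\lesssim\prod_{i=1}^Q\max(1,\sigma_i)\lesssim\mu^RT^{\tau_{k+u}-\tau_k}.$$

Multiplying by (11) and comparing with (10), we obtain at every breakpoint

$$\Psi(k):=(f-1)\min(k,R)+\tau_{k+u}-2\tau_k\ \ge\ u-\eta. \tag{13}$$

**Step 5: Solving the inequalities.** The sequence $\tau_k$ is concave, and it is affine between consecutive breakpoints. Hence $\Psi$ is concave between consecutive breakpoints. After the last breakpoint, $\tau_k$ is constant and $\Psi$ is nondecreasing. So (13) holds for every integer $k\ge0$.

Apply (13) at $k=ju$ for $j=0,\dots,\ell$, multiply by $2^{\ell-j}$, and add. Since $ju\le R$ and $\sum_{j=0}^\ell j2^{\ell-j}=2^{\ell+1}-\ell-2$, this gives

$$\tau_{(\ell+1)u}+(f-1)u\,(2^{\ell+1}-\ell-2)\ge(2^{\ell+1}-1)(u-\eta).$$

For large $k$, (13) gives

$$(f-1)R-\tau_t\ge u-\eta .$$

Add these two inequalities, using $\tau_{(\ell+1)u}\le\tau_t$ and $R=(\ell+\beta)u$. The result is

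$$(f-1)(2^{\ell+1}-2+\beta)\ge2^{\ell+1}(1-\eta/u).$$

Letting $\delta\to0$ gives $(f-1)(1-\chi)\ge1$, which is $f\ge1/\gamma$. ∎
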